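# Symmetry Guarantees Scale Recovery Only in Cauchy Variational Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a target and a variational family share a symmetry, variational inference (VI) can recover statistics of the target exactly, however poor the fit. Known guarantees cover means, correlations and axes, but leave the overall scale undetermined. The general theory permits arbitrary measurable symmetries, so this gap might be closed by looking beyond affine maps. We determine when it can. First, for families generated by a base density, translations and a group of scale matrices, we prove that symmetry can determine the approximation completely if and only if the family is a generalised Cauchy family, associated with a symmetric R-space. A finite group then suffices. Second, we show that every symmetry of a location–scale family is affine unless the base is multivariate Cauchy, in which case projective symmetry yields exact recovery of marginal quartiles. Third, we show that the spherical Cauchy family is the only axial family on the sphere in which symmetry can determine the concentration. No smoothness, positivity or moment assumption is placed on the densities.

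## 1 Introduction

Variational inference replaces an intractable target by its closest member in a tractable family. The target rarely belongs to the family, so it matters which of its features survive. Marks, Paccagnan and van der Wilk (2026) identified a general mechanism: if a group of measurable bijections preserves both the target and the family, then it preserves a unique minimiser, which therefore shares with the target every statistic that the group determines.

In each of their applications, one quantity escapes. Elliptical symmetry gives the covariance up to an unknown factor, and rotational symmetry on the sphere gives the axis without the concentration. The missing quantity is the one that measures overall uncertainty. These applications use only affine maps, whereas the theory allows all measurable ones, and a target with a density has a great many measurable symmetries. This raises the following question:

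<p align="center"><i>Which variational families have nonlinear symmetries,<br>and when can these determine the scale of the approximation?</i></p>

**Main contributions**

1. We classify the structured families, including isotropic, mean-field, Cholesky and Kronecker-factored ones, in which symmetry can single out one member. They are exactly the generalised Cauchy families (Theorem 3.3).
2. We prove that a location–scale family has a non-affine symmetry only if its base is multivariate Cauchy (Theorem 4.1). For any other base, no symmetry determines the scale. For the Cauchy base, we obtain exact recovery of quartiles.
3. We prove the corresponding dichotomy on the sphere (Theorem 5.2), and obtain exact recovery of the concentration in the spherical Cauchy family.

The classification does not involve the objective, and the recovery guarantees hold for every $f$-divergence.

## 2 Related work

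Margossian and Saul (2025) established recovery of the mean and correlation matrix under even and elliptical symmetry. Margossian, Rankin and Saul (2025) and Zellinger and Vergari (2026) extended this to more targets and divergences. Berthet et al. (2026) studied families generated by a Lie group, with a compact symmetry group normalising it, and identified the directions that this symmetry leaves biased. Scale is such a direction in the elliptical case. These works, like that of Marks et al., take the symmetry group as given. We determine which groups are available.

A separate literature characterises Cauchy laws. Knight (1976) and Knight and Meyer (1976) characterised them by invariance of their affine type under projective maps. Extensions and analogues are due to Hassenforder (1988), Dunau and Sénateur (1988), Phillips (1988), Kato and McCullagh (2014), and Berry and Trujillo (2026). In these results the nonlinear maps are prescribed. Conversely, Letac (1977, 1986) fixed a Cauchy type and found the measurable maps preserving it, and Ghosh (1969) studied maps preserving normality. In our results both the base density and the map are unknown, and a single non-affine measurable symmetry already forces a Cauchy law to appear.

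The Lie algebras that arise were classified by Kobayashi and Nagano (1964), and Nagano (1965) characterised the associated compact spaces by their having transformation groups larger than their isometry groups. Our use of dilations to grade an algebra of vector fields follows the study of Siegel domains by Kaup, Matsushima and Ochiai (1970).

## 3 A classification of the available symmetries

We first recall the framework of Marks et al. (2026). Let $\mathbb P$ be a target, $\mathcal Q$ a variational family, $S$ a statistic defined on both, and $\mathcal G$ a group of measurable bijections. They assume that:

1. $g_\#\mathbb P=\mathbb P$ for all $g\in\mathcal G$;
2. $g_\#\mathcal Q\subseteq\mathcal Q$ for all $g\in\mathcal G$;
3. the domain of $S$ is $\mathcal G$-stable, and $S(g_\#\pi)$ depends on $\pi$ only through $S(\pi)$.

Under (1) and (2), a unique minimiser $\mathbb Q^\star$ of an $f$-divergence $\mathcal D_f(\mathbb P\|\cdot)$ over $\mathcal Q$ is $\mathcal G$-invariant. Under (3), the group acts on the values of $S$. Its fixed set $\Gamma_S(\mathcal G)$ contains $S(\pi)$ for every invariant $\pi$ in the domain, and hence contains both $S(\mathbb P)$ and $S(\mathbb Q^\star)$. Exact recovery follows when the fixed set is a singleton.

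Condition (2) limits the choice of group. Call a Borel bijection $g$ a *symmetry* of $\mathcal Q$ if $g_\#\mathcal Q=\mathcal Q$. We identify maps that agree almost everywhere and write $\operatorname{Sym}(\mathcal Q)$ for the resulting group. A countable group of nonsingular maps defined almost everywhere, such as projective maps, becomes a group of bijections when redefined as the identity on an invariant null set. We say that a group of symmetries *pins down* $\mathcal Q$ if it leaves exactly one member invariant.

**Definition 3.1 (Structured family).** Let $X_0\sim\mathbb Q_0$ have a Lebesgue density on $\mathbb R^d$. Let $H\le\mathrm{GL}(d,\mathbb R)$ be a closed connected subgroup containing the positive multiples of the identity. The *structured family* generated by $(\mathbb Q_0,H)$ consists of the laws of $\nu+AX_0$, with $\nu\in\mathbb R^d$ and $A\in H$.

The exceptional families come from a classical construction (Kobayashi and Nagano, 1964; Nagano, 1965). Let $V\ne0$ be a finite-dimensional real vector space. Let $\mathfrak s$ be a finite-dimensional semisimple Lie algebra of polynomial vector fields on $V$ that contains the constant fields and the Euler field $E(x)=x$. Its connected adjoint group $L$ acts on a compact manifold $M$, called a *symmetric R-space*, which contains $V$ as an open set with null complement. Every maximal compact subgroup $U\le L$ is transitive on $M$, and so preserves exactly one probability measure $\mathbb C_U$.

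**Definition 3.2 (Generalised Cauchy family).** The distributions $\mathbb C_U$ on $V$ are *generalised Cauchy laws*. For fixed $\mathfrak s$, they form the *generalised Cauchy family* of $\mathfrak s$.

Each such family is structured. The following examples match common variational parameterisations.

| Scale structure | Base density, up to a constant | $M$ |
|---|---|---|
| Full | $(1+\lVert x\rVert^2)^{-(d+1)/2}$ | projective space |
| Isotropic | $(1+\lVert x\rVert^2)^{-d}$ | sphere |
| Mean-field | $\prod_i(1+x_i^2)^{-1}$ | torus |
| Kronecker, $x\in\mathbb R^{m\times n}$ | $\det(I+xx^\top)^{-(m+n)/2}$ | Grassmannian |

**Theorem 3.3 (Classification).** *Let $\mathcal Q$ be a structured family.*

*(a) If $\mathcal Q$ has a non-affine symmetry, then some surjective linear image of $\mathbb Q_0$ is a generalised Cauchy law. In particular, $\mathbb E\|X_0\|^d=\infty$.*

*(b) If $\mathcal Q$ is a generalised Cauchy family, then a finite group of symmetries pins it down.*

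*(c) If $\mathcal Q$ is not a generalised Cauchy family, then no group pins it down. More precisely, from every $\mathbb Q^\star\in\mathcal Q$ there starts a continuous path $(\mathbb Q^\star_t)_{t\ge0}$ in $\mathcal Q$ such that every symmetry fixing $\mathbb Q^\star$ fixes each $\mathbb Q^\star_t$, and $\mathrm{TV}(\mathbb Q^\star_t,\mathbb Q^\star)\to1$.*

The proof is in Appendix A. Symmetries are isometries for total variation, and from this we deduce that $\operatorname{Sym}(\mathcal Q)$ is a Lie group whose Lie algebra consists of polynomial vector fields. Compactness of stabilisers then forces the radical of this algebra to be affine. The semisimple quotient produces the Cauchy law.

**Remark 3.4.** The exponent in (a) is sharp, since the isotropic example has finite moments of every order below $d$. Passing to a linear image is necessary, as the mean-field family with one Cauchy and one Gaussian coordinate shows. Finiteness in (b) makes the result relevant under misspecification: averaging any density over the group gives an invariant target.

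## 4 Location–scale families: guarantees under projective symmetry

A *location–scale family* consists of the laws of $\nu+AX_0$ with $\nu\in\mathbb R^d$ and $A$ positive definite. Positive-definite matrices do not form a group when $d\ge2$, so for a general base this case needs a further argument, given in Appendix B. A *multivariate Cauchy law* is an invertible affine image of the first distribution in the table.

**Theorem 4.1.** *Let $\mathcal Q$ be a location–scale family whose base has a density. If the base is not multivariate Cauchy, every symmetry of $\mathcal Q$ is affine. If it is, $\operatorname{Sym}(\mathcal Q)$ is the projective group $\mathrm{PGL}(d+1,\mathbb R)$.*

The new assertion is the first one. Projective invariance of the Cauchy family is classical.

### 4.1 No scale guarantee outside the Cauchy family

Suppose all symmetries are affine. The affine maps preserving $\mathbb Q^\star$ form a compact group (Lemma A.1), so they have a common fixed point $m$. They commute with dilations about $m$, and therefore preserve every such dilation of $\mathbb Q^\star$. This gives the following.

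**Corollary 4.2.** *Let $\mathcal Q$ be a location–scale family with a non-Cauchy base density, or a structured family with $\mathbb E\|X_0\|^d<\infty$. Assume Conditions (1)–(3), and suppose there is a unique minimiser $\mathbb Q^\star$. If $X^\star\sim\mathbb Q^\star$, then for some $m\in\mathbb R^d$,*
$$S\big(\operatorname{Law}(m+s(X^\star-m))\big)\in\Gamma_S(\mathcal G)\qquad\text{for all }s>0.$$

Hence no choice of group makes the fixed set a singleton for the covariance, the entropy, an interquartile range, or any other statistic that changes under dilation. In particular, symmetry cannot remove the unknown factor in the covariance guarantee of Marks et al. Recovery by other mechanisms, such as moment matching under the forward KL divergence, is unaffected.

### 4.2 Quartile recovery in the Cauchy family

Write $z=(y_1,\dots,y_d)/y_0$. The signed permutations of $(y_0,\dots,y_d)$ induce a finite group of projective maps of $z$. It is generated by the signed permutations of $z$ and the map $z\mapsto(1,z_2,\dots,z_d)/z_1$.

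**Definition 4.3 (Projective symmetry).** A random vector $X$ with a density is *projectively symmetric* about $m\in\mathbb R^d$ with scales $a_1,\dots,a_d>0$ if the law of $Z=((X_i-m_i)/a_i)_i$ is invariant under this group.

For example, $(Y_1,\dots,Y_d)/Y_0$ has this symmetry whenever $Y$ has a density invariant under signed permutations. The target need not be elliptical or unimodal. Since $Z_i$, $-Z_i$ and $1/Z_i$ have the same law, the points $-1,0,1$ cut that law into four parts of equal mass.

The multivariate Cauchy laws are the laws of these ratios for nondegenerate $Y\sim\mathcal N(0,C)$, and they determine $C$ up to a scalar. Such a law is invariant under the group exactly when $RCR^\top=C$ for all signed permutations $R$, the scalar being $1$ by taking determinants. This forces $C\propto I$, and gives a guarantee for the scale.

**Corollary 4.4.** *Let $\mathbb P$ be projectively symmetric about $m$ with scales $a_i$. If $\mathcal D_f(\mathbb P\|\cdot)$ has a unique minimiser over the multivariate Cauchy family, it is the law of $m+\operatorname{diag}(a)X_0$ with $X_0$ standard Cauchy. In every coordinate, it recovers the median $m_i$ and the quartiles $m_i\pm a_i$ of $\mathbb P$.*

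For an explicit instance, take $d=1$, $\eta>0$ and
$$p_\eta(x)\propto(1+x^2)^{-1}\exp\big(\eta\cos(4\arctan x)\big).$$
In the angle $2\arctan x$, the Cauchy laws become the Poisson kernels $\mathbb Q_w$, indexed by complex $w$ with $|w|<1$. The Poisson integral formula gives
$$\mathrm{KL}(\mathbb Q_w\|\mathbb P_\eta)=-\log(1-|w|^2)-\eta\operatorname{Re}(w^2)+\text{const}.$$
For $\eta\le1$, the unique minimiser is $w=0$, and the quartiles $\pm1$ are recovered despite misspecification. For $\eta>1$, the minimisers are $w=\pm\sqrt{1-1/\eta}$, with quartiles $\pm(1-w)/(1+w)$. The uniqueness hypothesis therefore cannot be dropped.

## 5 Axial families: guarantees under Möbius symmetry

We now turn to the sphere $\mathcal S^{d-1}$, $d\ge3$, with uniform probability measure $\sigma$. Here concentration plays the role of scale.

**Definition 5.1 (Axial family).** A family $\{\mathbb Q_z\mid z\in\mathbb R^d\}$ of distributions with densities with respect to $\sigma$ is *axial* if:

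- $z\mapsto\mathbb Q_z$ is injective and continuous in total variation;
- $R_\#\mathbb Q_z=\mathbb Q_{Rz}$ for all $R\in\mathrm O(d)$;
- $\mathbb Q_{\kappa\nu}\to\delta_\nu$ weakly as $\kappa\to\infty$, for every unit vector $\nu$.

The von Mises–Fisher family is axial once $\sigma$ is included. Including it loses no symmetry, since symmetries extend to the closure in total variation. Another example is the *spherical Cauchy family*, with densities $\big((1-\|w\|^2)/\|x-w\|^2\big)^{d-1}$ for $\|w\|<1$. It consists of the images of $\sigma$ under Möbius maps (Kato and McCullagh, 2020).

**Theorem 5.2.** *If an axial family $\mathcal Q$ is not the spherical Cauchy family, then $\operatorname{Sym}(\mathcal Q)=\mathrm O(d)$.*

The proof is in Appendix C. In any such family, a symmetry that fixes $\mathbb Q_{\kappa\nu}$ for one $\kappa>0$ fixes it for all $\kappa$. Thus symmetry cannot determine a positive concentration.

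In the spherical Cauchy family it can. Fix a unit vector $u$ and put $\Lambda(x)=\operatorname{artanh}(u^\top x)$. Translating or reflecting $\Lambda$ while preserving longitude is a Möbius map. The members invariant under rotations about $u$ have $w=ru$, and under such a member $\Lambda$ is symmetric about $2\operatorname{artanh}r$. A reflection of $\Lambda$ therefore determines $r$.

**Corollary 5.3.** *Let $\mathbb P$ have a density that is rotationally symmetric about $u$, and suppose the law of $\Lambda$ under $\mathbb P$ is symmetric about $a$. If $\mathcal D_f(\mathbb P\|\cdot)$ has a unique minimiser over the spherical Cauchy family, its parameter is $w=\tanh(a/2)\,u$. Both target and minimiser assign probability $1/2$ to the cap $\{u^\top x\ge\tanh a\}$.*

## 6 Discussion

For location–scale, structured and axial families, a symmetry guarantee that includes the scale requires a Cauchy family. In non-Cauchy location–scale families and in the von Mises–Fisher family, allowing arbitrary measurable symmetries adds nothing to the affine ones. Two directions remain. Our recovery corollaries retain the assumption of a unique minimiser, and general conditions for this under the reverse KL divergence would be useful. It would also be interesting to classify the symmetries of families with free shape parameters, such as mixtures.

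## A Additional material for Section 3

### A.1 Background

We use standard Lie theory (Knapp, 2002) and the following results.

- **(T1)** The isometry group of a connected locally compact metric space, with the topology of pointwise convergence, is a second countable locally compact group. It acts continuously, with compact stabilisers (van Dantzig and van der Waerden, 1928).
- **(T2)** A locally compact group has an open subgroup $G'$ with a compact normal subgroup $N$ such that $G'/N$ is a Lie group (Gleason–Yamabe; see Tao, 2014).
- **(T3)** A second countable locally compact group acting continuously, faithfully and transitively on a connected manifold is a Lie group (Montgomery–Zippin; see Tao, 2014).
- **(T4)** A positive surjective linear isometry of $L^1(\mathbb R^d)$ is pushforward by a Borel bijection that preserves null sets in both directions (Banach; Lamperti, 1958).
- **(T5)** A bounded operator on $L^1(\mathbb R^d)$ commuting with translations is convolution with a finite measure (Wendel, 1952).
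- **(T6)** A compact Lie group has a finite subgroup meeting every component (Lee, 1968).

For vector fields we use the bracket $[\xi,\zeta]=D\xi\,\zeta-D\zeta\,\xi$. A subscript $j$ denotes the fields that are homogeneous of degree $j+1$. These satisfy $[\xi,E]=j\xi$. For a constant field $a$ we have $[\xi,a]=\partial_a\xi$.

In Definition 3.2, nondegeneracy of the Killing form gives $\mathfrak s=\mathfrak s_{-1}\oplus\mathfrak s_0\oplus\mathfrak s_1$. The normalisers $L^\pm$ of $\mathfrak s_0\oplus\mathfrak s_{\pm1}$ are opposite parabolic subgroups of $L$. We have $M=L/L^+$, and $V$ embeds by $x\mapsto\exp(x)L^+$. The identity component of $L^-$ acts on $V$ as a closed group of affine maps. By the Iwasawa decomposition it is transitive on $L/U$, and hence on the generalised Cauchy family.

### A.2 From measurable symmetries to vector fields

In this subsection, $\mathcal Q$ is a structured or location–scale family with a base density, viewed as a subset of $L^1$, and $G=\operatorname{Sym}(\mathcal Q)$. In both cases $G$ contains the translations and dilations. By Fubini's theorem, a set is null for all members of $\mathcal Q$ exactly when it is Lebesgue-null. Hence $G$ acts on $L^1$ by isometries.

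**Lemma A.1.** *For probability densities $p,q$, we have $\int\min(p,T_\#q)\to0$ as $T$ leaves every compact subset of the affine group.*

**Proof.** By approximation in $L^1$, it suffices to treat $p=q=\mathbf 1_B$ for a ball $B$. Let $T(x)=\nu+Ax$, where $A$ has singular values $s_i$. The integral is
$$|B\cap TB|\min(1,|\det A|^{-1})\le C\prod_i\min(1,s_i)\,s_i^{-1/2}.$$
This tends to zero as $A$ leaves compact subsets of $\mathrm{GL}(d)$. If $A$ stays in a compact set and $\nu\to\infty$, the two sets are eventually disjoint. □

It follows that $\mathcal Q$ is a connected, locally compact metric space, and that the affine stabiliser of any density is compact.

**Lemma A.2.** *$G$ is a Lie group acting strongly continuously on $L^1$, and the stabiliser of each member of $\mathcal Q$ is compact.*

**Proof.** Dilations of the base form an approximate identity, so a bounded function annihilating $\mathcal Q$ is zero. Thus $\mathcal Q$ has dense span in $L^1$. Consequently $G$ injects into the isometry group of $\mathcal Q$, and pointwise convergence on $\mathcal Q$ is strong convergence on $L^1$.

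Suppose $g_n$ converges to an isometry $\phi$ of $\mathcal Q$. Then $(g_n)_\#$ and $(g_n^{-1})_\#$ converge strongly to mutually inverse positive isometries of $L^1$. By (T4), $\phi$ is induced by a symmetry. So $G$ is closed, and by (T1) it is locally compact with compact stabilisers.

Take $G'$ and $N$ from (T2), and let $\Pi=\int_N k_\#\,dk$ for normalised Haar measure. Translations and dilations lie in $G'$ by connectedness, so they normalise $N$ and commute with $\Pi$. By (T5), $\Pi$ is convolution with a dilation-invariant probability measure, which must be $\delta_0$. For $k\in N$ we obtain $k_\#=k_\#\Pi=\Pi=\mathrm{id}$. Hence $N$ is trivial and $G$ is a Lie group. □

**Lemma A.3.** *The Lie algebra of $G$ is an algebra of polynomial vector fields $\mathfrak g=\bigoplus_{j\ge-1}\mathfrak g_j$, containing $E$ and all constant fields. For $\xi\in\mathfrak g$, the symmetry $\exp(t\xi)$ agrees almost everywhere with the time-$t$ flow of $\xi$ on the domain of that flow.*

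**Proof.** Let $\mathcal F$ be the space of $f\in L^\infty$ for which $g\mapsto f\circ g$ is smooth in norm. It is $G$-invariant and closed under smooth functions of finitely many of its elements. It contains $\int\chi(g)\,f\circ g\,dg$ for all $f\in L^\infty$ and $\chi\in C_c^\infty(G)$, so it is weak-$*$ dense. Since $G$ contains the translations, elements of $\mathcal F$ have smooth versions, which we use throughout.

By density, the elements of $\mathcal F$ have no common nonzero period. Translation invariance then implies that they separate points and that their gradients span $\mathbb R^d$ at each point. By the Lindelöf property, countably many of them separate points.

For $X$ in the Lie algebra, put $Xf=\frac{d}{dt}f\circ\exp(tX)\big|_{t=0}\in\mathcal F$. We claim that $X$ is a local operator. Suppose $f=0$ on a ball $B$ while $|Xf|\ge c>0$ there. For small $t\neq0$, the function $f\circ\exp(tX)=tXf+O(t^2)$ is nonzero almost everywhere on $B$. So $\exp(tX)$ moves almost all of $B$ outside $B$. This contradicts $\exp(tX)_\#\mathbf 1_B\to\mathbf 1_B$ in $L^1$.

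Near any point, choose coordinates $f_1,\dots,f_d\in\mathcal F$ and write $f=F(f_1,\dots,f_d)$ locally. Locality and the chain rule give $Xf=\sum_i\partial_iF\cdot Xf_i$ there. Hence $Xf=\xi\cdot\nabla f$ on $\mathcal F$ for a unique smooth vector field $\xi$. The map $X\mapsto\xi$ respects our bracket, and it is injective by density of $\mathcal F$.

The smooth function $v(t,\cdot)=f\circ\exp(tX)$ solves $\partial_tv=\xi\cdot\nabla v$. It therefore equals $f$ composed with the flow of $\xi$ wherever the flow exists. Applying this to a countable separating set proves the claim about flows.

Finally, $[E,a]=a$ for constant $a$, so $\operatorname{ad}a$ raises the generalised eigenvalues of $\operatorname{ad}E$ by one. Any product of $\dim\mathfrak g$ such operators vanishes. Thus all sufficiently high derivatives of each $\xi\in\mathfrak g$ vanish, and $\xi$ is polynomial. Invariance under $\operatorname{ad}E$ gives the grading. □

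Write $\mathfrak a=\mathfrak g_{-1}\cong\mathbb R^d$. An ideal $\mathfrak i$ is graded and closed under differentiation. If $\xi\in\mathfrak i$, Taylor's formula gives $\xi(\cdot+a)\in\mathfrak i$, and the constant term of this field is $\xi(a)$. Therefore
$$\text{every field in an ideal }\mathfrak i\text{ takes values in }\mathfrak i\cap\mathfrak a.\tag{1}$$
The same argument applies to the algebras $\mathfrak s$ of Definition 3.2.

**Lemma A.4.** *If $\mathfrak g_1=0$, every symmetry is affine.*

**Proof.** Differentiation shows that $\mathfrak g_j=0$ for all $j\ge1$, so $\mathfrak a$ is an ideal. For $g\in G$, consider the ideal $\mathfrak a'=\operatorname{Ad}(g)\mathfrak a$. By (1), the affine maps in $\exp\mathfrak a'$ preserve each coset of $\mathfrak a'\cap\mathfrak a$. This group is conjugate to the translations, so its invariant measurable functions are almost everywhere constant. Hence $\mathfrak a'=\mathfrak a$. There is thus a linear map $B$ such that, for each $a$, we have $g(x+a)=g(x)+Ba$ for almost every $x$. By Fubini's theorem, $g$ is affine almost everywhere. □

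### A.3 The Cauchy quotient

Now let $\mathcal Q$ be structured. Let $K$ be the stabiliser of $\mathbb Q_0$ in $G$, with Lie algebra $\mathfrak k$. The affine group $G_H=\mathbb R^d\rtimes H$ is transitive on $\mathcal Q$, so
$$G=KG_H=G_HK,\qquad \mathfrak g=\mathfrak k+\mathfrak a+\mathfrak g_0.\tag{2}$$
Let $\mathfrak r$ be the radical of $\mathfrak g$ and $\mathfrak n$ its nilradical. Set $\mathfrak n^1=\mathfrak n$ and $\mathfrak n^{i+1}=[\mathfrak n,\mathfrak n^i]$. These ideals are invariant under $\operatorname{Ad}(G)$. Since $[E,\mathfrak r]\subseteq\mathfrak n$, we have $\mathfrak r_j\subseteq\mathfrak n$ for $j\ne0$.

**Lemma A.5.** *The radical consists of affine fields, and $\mathfrak g_j=0$ for $j\ge2$.*

**Proof.** Let $Y\in\mathfrak n^i\cap\mathfrak g_j$ with $j\ge1$. We show that $Y\in\mathfrak n^{i+1}$, which by induction gives $Y=0$.

Write $\exp(tY)=k_tp_t$ with $k_t\in K$ and $p_t\in G_H$. Since $p_t$ is affine, $\operatorname{Ad}(p_t)E=E+a_t$ for some $a_t\in\mathfrak a$. Hence
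$$E+jtY=\operatorname{Ad}(\exp tY)E=\operatorname{Ad}(k_t)(E+a_t).$$
Let $t\to\infty$ along a sequence for which $k_t\to k$. Dividing by $jt$ shows that $a:=\operatorname{Ad}(k)^{-1}Y$ lies in $\mathfrak a$, and so in $\mathfrak a\cap\mathfrak n^i$. The element $b_t=\operatorname{Ad}(p_t)^{-1}a$ also lies in $\mathfrak a\cap\mathfrak n^i$. As $Y\in\mathfrak n$,
$$\operatorname{Ad}(k_t)a=e^{t\operatorname{ad}Y}b_t\in\mathfrak a+\mathfrak n^{i+1}.$$
In the limit, $Y\in\mathfrak a+\mathfrak n^{i+1}$. Taking the component in $\mathfrak g_j$ gives $Y\in\mathfrak n^{i+1}$.

For $j\ge2$ we have $\mathfrak g_{-j}=0$, so $\mathfrak g_j$ lies in the kernel of the Killing form. That kernel is contained in $\mathfrak r$, whence $\mathfrak g_j=0$. □

Put $W=\mathfrak r\cap\mathfrak a$ and $V=\mathbb R^d/W$, with quotient map $\pi$. The Killing form of $\mathfrak g/\mathfrak r$ pairs its components of degrees $\pm1$ nondegenerately. By Lemma A.5,
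$$\dim\mathfrak g_1=\dim V,\qquad \operatorname{tr}\operatorname{ad}E=d-\dim\mathfrak g_1=\dim W.\tag{3}$$

**Lemma A.6.** *If $V\neq0$, the fields of $\mathfrak g$ descend to a semisimple algebra $\mathfrak s$ on $V$, and $\pi_\#\mathbb Q_0$ belongs to the generalised Cauchy family of $\mathfrak s$.*

**Proof.** Let $W_i=\mathfrak a\cap\mathfrak n^i$, so that $W_1=W$ and $W_i=0$ for large $i$. Take $\xi\in\mathfrak g$ and $w,w'\in W_i$. By (1), $\partial_w\xi$ takes values in $W_i$, and $\partial_w\partial_{w'}\xi$ takes values in $W_{i+1}$. Thus $\xi$ descends to each $\mathbb R^d/W_i$. Moreover, lifting an integral curve from $\mathbb R^d/W_i$ to $\mathbb R^d/W_{i+1}$ amounts to solving an inhomogeneous linear differential equation. So an integral curve of $\xi$ exists for as long as its projection to $V$ does. By Lemma A.3, $\pi_\#\mathbb Q_0$ is invariant under the local flows of the projected fields of $\mathfrak k$.

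The projection of fields kills $\mathfrak r$ by (1), so its image $\mathfrak s$ is semisimple. It contains the constant fields and the Euler field. The identity component of $K$ maps onto a compact subgroup $\bar K$ of the adjoint group $L$. Choose a maximal compact subgroup $U\supseteq\bar K$.

By (2), $\bar K$ has an open orbit in the connected manifold $L/L^-$. That orbit is also compact, so $L=\bar KL^-$. The Cartan involution associated with $U$ fixes $\bar K$ and carries $L^-$ to an opposite parabolic subgroup, which is conjugate to $L^+$. Hence $\bar K$ is transitive on $M=L/L^+$, and its vector fields span $V$ at every point of $V$.

These fields preserve both $\pi_\#\mathbb Q_0$ and $\mathbb C_U$, and the latter has a smooth positive density. The ratio of the two densities is locally integrable and is annihilated by these fields in the sense of distributions. Its gradient therefore vanishes, so $\pi_\#\mathbb Q_0=\mathbb C_U$. □

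### A.4 Proof of Theorem 3.3

**Part (a).** A non-affine symmetry gives $\mathfrak g_1\ne0$ by Lemma A.4. Then $n=\dim V\ge1$ by (3), and Lemma A.6 gives $\pi_\#\mathbb Q_0=\mathbb C_U$.

Let $(\zeta_i)$ be an orthonormal basis of the Lie algebra of $U$ for an invariant inner product. Then $C(x)=\sum_i\zeta_i(x)\zeta_i(x)^\top$ is the inverse of a $U$-invariant Riemannian metric, so $\mathbb C_U$ has density proportional to $\det C(x)^{-1/2}$. The entries of $C$ have degree at most four, so this density is at least $c(1+\|x\|)^{-2n}$. Its moment of order $n\le d$ is infinite, and hence $\mathbb E\|X_0\|^d=\infty$.

**Part (b).** By the Iwasawa decomposition and Lemma A.1, the stabiliser of $\mathbb C_U$ in $L$ is compact, so it equals $U$. The family is thus identified with the space of maximal compact subgroups of $L$.

Choose a Cartan decomposition $\mathfrak s=\mathfrak u\oplus\mathfrak m$ with $E\in\mathfrak m$, and a maximal abelian subspace $\mathfrak c\subseteq\mathfrak m$ containing $E$. By (T6), the normaliser of $\mathfrak c$ in $U$ has a finite subgroup $F_0$ mapping onto the restricted Weyl group.

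The map $x\mapsto-x$ acts on $\mathfrak s_j$ by $(-1)^j$. This automorphism $\tau$ preserves $L^+$ and $U$, so it is a symmetry of the family that fixes $\mathbb C_U$. For $k\in F_0$, the conjugate $k\tau k^{-1}$ acts by $+1$ on the kernel of $\operatorname{ad}(kE)$ and by $-1$ on its other eigenspaces. These involutions commute, because all $kE$ lie in $\mathfrak c$, and they are permuted by $F_0$. Together with $F_0$ they generate a finite group $F$.

Through the exponential map, the $F$-invariant members of the family correspond to the $F$-fixed vectors $X\in\mathfrak m$. Such an $X$ commutes with every $kE$. By (1), each simple ideal of $\mathfrak s$ contains nonzero constant fields, so $E$ has a nonzero component in each. The Weyl group is the product of the Weyl groups of these ideals, each acting irreducibly and nontrivially on its part of $\mathfrak c$. Hence the vectors $kE$ span $\mathfrak c$. Maximality gives $X\in\mathfrak c$, and Weyl invariance gives $X=0$. So $F$ pins down the family.

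**Part (c).** Suppose first that $W=0$. Then $\mathfrak g=\mathfrak s$. Lemma A.6, applied with each member as the base, shows that $\mathcal Q$ is contained in the generalised Cauchy family of $\mathfrak s$. The affine flows of $\mathfrak s_{-1}\oplus\mathfrak s_0$ preserve $\mathcal Q$ and generate a group transitive on that family. The two families therefore coincide, contrary to hypothesis.

Hence $W\ne0$. Take $\mathbb Q^\star$ as the base, and define
$$\bar E=\int_K\operatorname{Ad}(k)E\,dk,\qquad h_t=\exp(t\bar E),\qquad\mathbb Q_t^\star=(h_t)_\#\mathbb Q^\star.$$
Each $h_t$ commutes with $K$, so $K$ fixes $\mathbb Q_t^\star$. By (3), $\det\operatorname{Ad}(h_t)=e^{t\dim W}$, so $h_t$ leaves every compact subset of $G$. Write $h_t=p_tk_t$ as in (2). Then $p_t$ leaves every compact subset of the affine group, and $\mathbb Q_t^\star=(p_t)_\#\mathbb Q^\star$. Lemma A.1 gives $\mathrm{TV}(\mathbb Q_t^\star,\mathbb Q^\star)\to1$. □

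## B Additional material for Section 4

**Proof of Theorem 4.1.** Suppose $\mathcal Q$ has a non-affine symmetry. We normalise the base, show that it is rotation invariant, and then identify $\mathfrak g$.

*Normalisation.* The affine stabiliser $K_0$ of $\mathbb Q_0$ is compact. Translating the base does not change $\mathcal Q$, so we may assume that $K_0$ is linear. Choose a positive-definite $C$ with $kCk^\top=C$ for all $k\in K_0$. Since
$$C^{1/2}AX_0=(C^{1/2}AC^{1/2})\,C^{-1/2}X_0,$$
the image of $\mathcal Q$ under $C^{1/2}$ is the location–scale family generated by $C^{-1/2}X_0$. We may therefore assume $K_0\le\mathrm O(d)$. Let $\mathfrak k_0$ be its Lie algebra.

*Rotation invariance.* Regard $\mathfrak g_0$ as a space of matrices. Let $B\in\mathfrak g_0$ have symmetric and skew parts $B_s$ and $B_a$, and let $A$ be positive definite. The law of $e^{tB}AX_0$ belongs to $\mathcal Q$. By uniqueness of the polar decomposition $e^{tB}A=A_tk_t$, its orthogonal factor $k_t$ lies in $K_0$. Differentiating at zero gives an $\Omega\in\mathfrak k_0$ with
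$$A\Omega+\Omega A=BA-AB^\top.$$
In an orthonormal eigenbasis of $A$ with eigenvalues $s_i$, this reads
$$\Omega_{ij}=(B_a)_{ij}+\frac{s_j-s_i}{s_i+s_j}(B_s)_{ij}.$$
Taking $A=I$ gives $B_a\in\mathfrak k_0$. The rational functions $(s_j-s_i)/(s_i+s_j)$, $i<j$, are linearly independent, since they have different poles. It follows that
$$(u^\top B_sv)(uv^\top-vu^\top)\in\mathfrak k_0\qquad\text{for all orthonormal }u,v.$$
If some $B_s$ is not scalar, then $u^\top B_sv\ne0$ on a dense set of orthonormal pairs, and $\mathfrak k_0=\mathfrak{so}(d)$.

Otherwise, take $0\ne\xi\in\mathfrak g_1$, which exists by Lemma A.4. Each $D\xi(v)$ lies in $\mathfrak g_0$, so $\partial_i\xi_j+\partial_j\xi_i=2(b^\top x)\delta_{ij}$ for some vector $b$. Differentiating and permuting indices gives $\partial_i\partial_j\xi_k=b_i\delta_{jk}+b_j\delta_{ik}-b_k\delta_{ij}$. Thus $b\ne0$, and the skew part of $D\xi(v)$ is $vb^\top-bv^\top$. These matrices lie in $\mathfrak k_0$ and generate $\mathfrak{so}(d)$.

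In both cases $\mathbb Q_0$ is $\mathrm{SO}(d)$-invariant. Hence $\mathcal Q$ is the structured family with $H=\mathrm{GL}^+(d)$, the matrices of positive determinant.

*Identification.* The subspace $W$ is $H$-invariant, and it is proper by (3). So $W=0$ and $\dim\mathfrak g_1=d$. As an $H$-module, the homogeneous quadratic fields split into the fields $(b^\top x)x$ and the divergence-free fields. The second summand is zero for $d=1$, and for $d\ge2$ it is irreducible of dimension $d^2(d+1)/2-d>d$. Therefore $\mathfrak g_1=\{(b^\top x)x\mid b\in\mathbb R^d\}$, and $\mathfrak g$ is the projective algebra $\mathfrak{sl}(d+1,\mathbb R)$. By Lemma A.6, $\mathbb Q_0$ is multivariate Cauchy.

*The Cauchy case.* A multivariate Cauchy base generates all multivariate Cauchy laws. Their representation as Gaussian ratios shows that every projective map is a symmetry, so $\mathfrak g=\mathfrak{sl}(d+1,\mathbb R)$ by the above. Let $g$ be any symmetry. After composing it with a projective map, the automorphism $\operatorname{Ad}(g)$ is the identity or, when $d\ge2$, the map $X\mapsto-X^\top$. In the second case, $g$ would conjugate the translations to the maps $x\mapsto x/(1-b^\top x)$. These preserve every line through the origin and so have nonconstant invariant functions, which is impossible. In the first case, $g$ commutes with translations and is affine. Hence every symmetry is projective. □

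## C Additional material for Section 5

**Proof of Theorem 5.2.** Averaging any member over rotations gives $\sigma$, so symmetries preserve $\sigma$-null sets. Equip $\mathbb R^d$ with the metric $\rho(z,z')=\mathrm{TV}(\mathbb Q_z,\mathbb Q_{z'})$. It is continuous and tends to $1$ as $\|z'\|\to\infty$, so it induces the usual topology. Let $\mathcal I$ be its isometry group, to which (T1) applies. Each symmetry $g$ induces $\phi_g\in\mathcal I$ through $g_\#\mathbb Q_z=\mathbb Q_{\phi_g(z)}$. These maps form a subgroup $J\supseteq\mathrm O(d)$. We begin with two observations.

*(i) A symmetry is determined at infinity.* Suppose that, along a sequence $\kappa\to\infty$, the point $\phi_g(\kappa\nu)$ tends to infinity with limiting direction $\beta(\nu)$, for every unit vector $\nu$. Then $g=\beta$ almost everywhere. Indeed,
$$\int g\,d\mathbb Q_{\kappa\nu}=\int x\,d\mathbb Q_{\phi_g(\kappa\nu)}(x)\longrightarrow\beta(\nu).$$
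As a function of $\nu$, the left side converges to $g$ in $L^1(\sigma)$. This is because the averaging operators are contractions of $L^1(\sigma)$ that converge to the identity on continuous functions.

*(ii) A criterion for transitivity.* Suppose a $J$-orbit contains a connected set on which the norm is not constant. By rotation invariance, the orbit contains an open annulus. Since $J$ acts by isometries, the orbit then contains a $\rho$-ball of one fixed radius about each of its points. It is therefore open and closed, so $J$ is transitive.

*Case 1: $J$ is not transitive.* By (ii), each $\phi\in J$ satisfies $\|\phi(z)\|=h(\|z\|)$ for a continuous function $h$. The same holds for $\phi^{-1}$, so $h$ is an increasing homeomorphism of $[0,\infty)$. Thus $J$ fixes the origin and has compact closure $\bar J$. In particular, $\phi^{n_j}\to\mathrm{id}$ for some $n_j\to\infty$. If $h(\kappa)\ne\kappa$, the iterates $h^n(\kappa)$ would be strictly monotone, a contradiction. So $\bar J$ preserves every centred sphere.

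On each such sphere, $\bar J$ induces a compact transitive group. By (T3) this is a Lie group, so it preserves a Riemannian metric on its homogeneous space. Since it contains the transitive group $\mathrm O(d)$, that space is the standard sphere and the metric is a multiple of the round one. Hence $\phi_g(\kappa\nu)=\kappa R_\kappa\nu$ with $R_\kappa\in\mathrm O(d)$. Choose $\kappa\to\infty$ along which $R_\kappa\to R$. By (i), $g=R$ almost everywhere, so $\operatorname{Sym}(\mathcal Q)=\mathrm O(d)$.

*Case 2: $J$ is transitive.* By (T3), $\mathcal I$ is a Lie group. Its stabilisers are compact, so the parameter space carries a complete $\mathcal I$-invariant Riemannian metric. The subgroup $\mathrm O(d)$ acts faithfully on the $d$-dimensional tangent space at the origin, and hence as its full orthogonal group. The metric therefore has constant curvature. As the space is homeomorphic to $\mathbb R^d$, it is Euclidean or hyperbolic.

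Take normal coordinates at the origin in which $\mathrm{SO}(d)$ acts in the standard way. The point $\kappa\nu$ is fixed by the rotations about $\nu$, so it has coordinates $r(\kappa)\nu$. Here $r$ is continuous, is nonzero for $\kappa>0$, and satisfies $|r(\kappa)|\to\infty$. After changing the sign of the coordinates if necessary, $r(\kappa)\to+\infty$.

Every isometry acts on directions at infinity, by an orthogonal map in the Euclidean case and by a Möbius map in the hyperbolic case. By (i), each symmetry $g$ equals the boundary action of $\phi_g$. Transitivity gives $\mathcal Q=\{g_\#\sigma\mid g\in\operatorname{Sym}(\mathcal Q)\}$. This excludes the Euclidean case, since orthogonal maps preserve $\sigma$. In the hyperbolic case, $J$ is transitive and contains the full stabiliser $\mathrm O(d)$, so it is the whole hyperbolic isometry group. Thus $\operatorname{Sym}(\mathcal Q)$ is the Möbius group, and $\mathcal Q$ is the spherical Cauchy family. □
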